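# Recovery Limits for Plug-and-Play Priors under the Restricted Eigenvalue Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovery guarantees for *plug-and-play priors (PnP)* give linear convergence to the true signal when the measurement operator has a large enough restricted eigenvalue. We determine how far a better prior can relax this requirement for noiseless $k$-sparse signals. Consider operators of bounded norm whose restricted eigenvalues of order $2k$ lie in $[\mu,1]$. If $\mu>3-2\sqrt2$, a single denoiser makes PnP and *regularization by denoising (RED)* converge for all such operators at a dimension-free rate. If $\mu<3-2\sqrt2$, no method that accesses the operator only through matrix–vector products has such a guarantee, whatever its prior and computing power. In the worst case, deterministic methods need $\Omega(k)$ products to reach relative error $1/2$, and randomized methods need $\Omega(\log k)$. If $\mu<(2-\sqrt2)/4$, randomized methods also need $\Omega(k)$ products, which is optimal. In contrast, a prior tailored to the operator attains a dimension-free rate for every $\mu>0$.

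## 1 Introduction

Compressed sensing asks for a structured signal $x^*\in\mathbb R^n$ given the measurements
$$y=Ax^*,\qquad A\in\mathbb R^{m\times n}.\tag{1}$$
PnP [2] and RED [3] alternate between a denoiser and multiplications by $A$ and $A^{\mathsf T}$. Liu, Asif, Wohlberg and Kamilov [1] analyzed their recovery properties using the *set-restricted eigenvalue condition (S-REC)* of [4]. Their error bound contracts by a factor that depends on the spectral constants of $A$ and on a Lipschitz constant of the denoiser, but not on the dimension. The factor is below one only when the restricted eigenvalue is large enough. They also observed that *artifact-removal (AR)* priors, trained for one operator, outperform generic denoisers.

This raises two questions. Could a better denoiser, or a better algorithm built around it, remove the conditioning requirement? Is the advantage of an AR prior intrinsic?

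We answer both for $k$-sparse signals. Suppose the restricted eigenvalues of $A$ lie in $[\mu,1]$, and set
$$\mu_*=\tan^2\frac\pi8=3-2\sqrt2\approx0.172,\qquad \mu_\flat=\sin^2\frac\pi8=\frac{2-\sqrt2}{4}\approx0.146 .$$
The table gives the worst-case number of products with $A$ or $A^{\mathsf T}$ needed for relative error $1/2$. Here $\mu$ is fixed, $\|A\|^2\le C$ and $n\ge Ck$, for a large constant $C$.

| | Deterministic methods | Randomized methods | PnP with a prior tailored to $A$ |
|---|---|---|---|
| $\mu>\mu_*$ | $O(1)$ | $O(1)$ | $O(1)$ |
| $\mu_\flat\le\mu<\mu_*$ | $\Omega(k)$ | $\Omega(\log k)$ | $O(1)$ |
| $0<\mu<\mu_\flat$ | $\Omega(k)$ | $\Theta(k)$ | $O(1)$ |

The value $\mu_*$ is the known threshold for $\ell_1$ minimization [5, 6]. Our main contribution is to show that it is the threshold for dimension-free recovery by *any* method based on products. The lower bounds use no complexity assumptions. The randomized bounds follow from a result of independent interest on finding a vector planted in a random subspace. All proofs are in the Supplement.

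## 2 Background

**PnP and RED.** Let $g(x)=\frac12\|y-Ax\|^2$, with the Euclidean norm. Let $\mathsf D:\mathbb R^n\to\mathbb R^n$ be a denoiser with residual $\mathsf R=\mathsf I-\mathsf D$. The two iterations studied in [1] are
$$\begin{aligned}\text{PnP-PGM:}\quad&x^t=\mathsf D\big(x^{t-1}-\gamma\nabla g(x^{t-1})\big),\\ \text{SD-RED:}\quad&x^t=x^{t-1}-\gamma\big(\nabla g(x^{t-1})+\tau\mathsf R(x^{t-1})\big).\end{aligned}$$
The analysis in [1] assumes that $\mathsf R$ is bounded and Lipschitz, and that $\|Ax-Az\|^2\ge\mu\|x-z\|^2$ on the range of $\mathsf D$. If $\mathsf R$ is bounded and continuous, then for each $x$ the map $z\mapsto x+\mathsf R(z)$ has a fixed point by Brouwer's theorem. So $\mathsf D$ is onto, and these assumptions, read literally, force $m\ge n$. We therefore impose S-REC on the signal model, as in [4]. Later recovery guarantees treat linear denoisers [7], generalized projections [8, 9] and MMSE denoisers [10]. The bounds in [10] also favor denoisers adapted to the operator.

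**Restricted isometry.** The constant $\delta_{2k}(A)$ is the least $\delta$ such that $\big|\|Av\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $2k$-sparse $v$. Cai and Zhang [5] proved that $\ell_1$ minimization recovers every $k$-sparse vector if $\delta_{2k}<1/\sqrt2$. Davies and Gribonval [6] showed that it can fail above this value. Optimality in terms of recovery conditions has since been studied among convex regularizers [11], thresholding operators [12] and generalized projections [8]. Each of these results concerns a prescribed family of methods.

**Other related work.** Theorem 2 uses the resisting-oracle method of [13] and matrices of the kind constructed in [6]. The logarithmic part of Theorem 3 follows the strategy that Simchowitz, El Alaoui and Recht [14] developed for eigenvector problems. Linear lower bounds on products are known for regression whose condition number grows with the dimension [15]. Celentano, Montanari and Wu [16] bound a class of first-order methods run for a fixed number of steps on random designs. Conditional running-time bounds for sparse regression appear in [17, 18], and the idea of hiding a sparse direction of small variance in the design is used in [17]. We know of no earlier unconditional bound that grows with $k$ and holds for arbitrary algorithms at a fixed $\delta_{2k}<1$.

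## 3 Recovery Limits for PnP and RED

We first give the guarantee that can be attained, and then show that its threshold cannot be improved. Let $\Sigma_k\subset\mathbb R^n$ be the set of $k$-sparse vectors. Throughout, $x^*\in\Sigma_k$ and there is no noise.

**Assumption 1.** *For constants $0<\mu\le1\le\lambda$, we have $\lambda_{\max}(A^{\mathsf T}A)\le\lambda$ and*
$$\mu\|x-z\|^2\le\|Ax-Az\|^2\le\|x-z\|^2\qquad\forall x,z\in\Sigma_k .$$

We write $\mathcal A(\mu,\lambda)$ for the set of such matrices, with any number of rows. The left inequality is S-REC, and the right one is a normalization. After rescaling, together they say that $\delta_{2k}\le(1-\mu)/(1+\mu)$. Thus $\mu_*$ corresponds to $\delta_{2k}=1/\sqrt2$, and $\mu_\flat$ to $\delta_{2k}\approx0.745$.

**Theorem 1.** *Let $\mathcal F$ and $\omega$ be given by either of the following.*

*(a) $\mathcal F=\mathcal A(\mu,\lambda)$ with $\mu>\mu_*$, and $\omega=(\sqrt\mu-\sqrt{\mu_*})/(2\sqrt\lambda)$.*

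*(b) $\mathcal F=\{A\}$ for one $A\in\mathcal A(\mu,\lambda)$ with any $\mu>0$, and $\omega=\sqrt{\mu/\lambda}$.*

*There is a Lipschitz operator $\mathsf D$, depending on $\mathcal F$ and fixing every point of $\Sigma_k$, such that PnP-PGM and SD-RED with $\gamma=1/\lambda$ and $\tau=\lambda$ satisfy*
$$\|x^t-x^*\|\le(1-2^{-14}\omega^6)^{t/2}\,\|x^0-x^*\|$$
*for all $A\in\mathcal F$, $x^*\in\Sigma_k$ and $x^0\in\mathbb R^n$.*

Part (a) turns the theorem of [5] into a reusable denoiser, and part (b) provides an AR prior. Both are existence statements. The Lipschitz constant of $\mathsf D$ may depend on $n$, and we make no claim about the cost of evaluating $\mathsf D$.

The lower bounds apply to the following class of methods.

**Assumption 2.** *The algorithm knows $m,n,k,\mu,\lambda$ and $y$. It accesses $A$ only through exact products $Av$ and $A^{\mathsf T}w$ at adaptively chosen vectors. Its queries and its output $\hat x$ are arbitrary Borel functions of what it has seen and, if it is randomized, of its random seed.*

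This covers PnP-PGM and SD-RED with any denoiser chosen without knowledge of $A$. It allows momentum, adaptive step sizes, denoisers that change between iterations, and unrolled networks. We say that the algorithm *succeeds* if $\|\hat x-x^*\|\le\|x^*\|/2$.

**Theorem 2.** *For every $\mu<\mu_*$ there is $c>0$ such that the following holds for all large $k$ and all $n\ge4k$. For every deterministic algorithm that satisfies Assumption 2 and uses at most $ck$ products, there are $A\in\mathcal A(\mu,1)$ and a nonzero $x^*\in\Sigma_k$ with*
$$\|\hat x-x^*\|\ \ge\ \|A^{\mathsf T}y-x^*\|\ \ge\ \|x^*\|/\sqrt2 .$$

On this instance, $ck$ products give no improvement over the backprojection $A^{\mathsf T}y$. In particular, a contraction factor for PnP that is valid from $x^0=0$ on all of $\mathcal A(\mu,1)$ must be at least $1-O(1/k)$.

The matrices in Theorem 2 have a one-dimensional kernel, which a single random query would reveal. Randomized methods therefore need a different construction.

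**Theorem 3.** *For every $\mu<\mu_*$ there are $c,C>0$ such that, for all $k\ge C$ and $n\ge Ck$, some distribution on $\mathcal A(\mu,C)\times\Sigma_k$ has the following properties. Consider any randomized algorithm that satisfies Assumption 2.*

*(a) If it uses at most $c\log k$ products, it succeeds with probability at most $e^{-c\sqrt k}$.*

*(b) If $\mu<\mu_\flat$ and it uses at most $ck$ products, it succeeds with probability at most $e^{-ck}$.*

The distribution does not depend on the algorithm. The bounds therefore hold even for a prior trained on unlimited signals and operators from this distribution. By Theorem 1(b), a prior built for the realized operator needs only a constant number of iterations.

The order $k$ in part (b) is optimal. With $2k$ products one can compute $GA$ for a Gaussian $G\in\mathbb R^{2k\times m}$. This matrix is almost surely injective on $\Sigma_k$, so $Gy$ determines $x^*$.

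The hard instances have two further properties.

- The matrix $A^{\mathsf T}A$ has at most four distinct eigenvalues, all known in advance. An exact proximal step on $g$ thus costs $O(1)$ products, so the bounds cover PnP-ADMM.
- The matrix $A$ maps $\Sigma_{2k}$ to $O(k)$-sparse vectors. We may therefore start from a slightly larger $\mu$ and multiply $A$ on the left by a fixed restricted isometry [19]. The lower bounds on the number of products then hold with $m=O(k\log(en/k))$ rows, although $\lambda$ may now grow with $n$.

## 4 Conclusion and Future Work

For sparse signals, $3-2\sqrt2$ is the exact threshold for dimension-free recovery guarantees that rest on Assumption 1 alone. No prior chosen independently of the operator can lower it, while a prior built for the operator removes it.

Our bounds are worst-case over a class of operators. They do not say that typical Gaussian or MRI operators are hard. We also leave open the endpoint $\mu=\mu_*$, and the randomized complexity for $\mu_\flat\le\mu<\mu_*$, which lies between $\Omega(\log k)$ and $2k$.

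---

# Supplementary Material

Sections A–C prove the three theorems. Section D states the three published results that we use. We write $\mathbf 1_K$ for the indicator vector of a set $K$, and $\mathbf 1_d$ for that of $\{1,\dots,d\}$. The orthogonal projection onto a subspace $W$ is $\Pi_W$.

## A Proof of Theorem 1

Let $\nu(v)=\inf_{A\in\mathcal F}\|Av\|/\sqrt\lambda$. This function is even, positively homogeneous and $1$-Lipschitz. Let $\Delta(x)=\operatorname{dist}(x,\Sigma_k)$, and note that $\omega\le1$.

**Lemma 1.** *If $x$ is a convex combination of $s_1,\dots,s_J\in\Sigma_k\setminus\{x\}$, then $\nu(x-s_i)\ge\omega\|x-s_i\|$ for some $i$.*

*Proof.* In case (a), choose $s_i$ of largest $\ell_1$ norm, and let $v$ be the unit vector along $x-s_i$. Suppose that $\|Av\|<w:=(\sqrt\mu-\sqrt{\mu_*})/2$ for some $A\in\mathcal F$. On unit $2k$-sparse vectors, $A'=A(I-vv^{\mathsf T})$ takes values with norm in $[\sqrt\mu-w,1+w]$. The ratio of these endpoints exceeds $\sqrt{\mu_*}$, so a multiple of $A'$ has $\delta_{2k}<1/\sqrt2$. But $A'x=A's_i$ and $\|x\|_1\le\|s_i\|_1$, which contradicts Fact 1.

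In case (b), write $x=\sum_i\pi_is_i$. The claim follows from
$$\sum_i\pi_i\|A(x-s_i)\|^2=\tfrac12\sum_{i,j}\pi_i\pi_j\|A(s_i-s_j)\|^2\ge\mu\sum_i\pi_i\|x-s_i\|^2.\qquad\square$$

Applying the lemma to a midpoint gives $\nu(s-s')\ge\omega\|s-s'\|$ for all $s,s'\in\Sigma_k$.

**Lemma 2.** *There is a Lipschitz map $r:\mathbb R^n\to\mathbb R^n$ with $\|r(x)\|\le\Delta(x)$ such that, for all $x\in\mathbb R^n$ and $s\in\Sigma_k$,*
$$\nu(x-s)\le\tfrac\omega4\|x-s\|\quad\Longrightarrow\quad\langle r(x),x-s\rangle\ge\tfrac{\omega^3}{64}\|x-s\|^2.\tag{2}$$

*Proof.* For $u\notin\Sigma_k$, let $S(u)=\{s\in\Sigma_k:\nu(u-s)\le\frac\omega2\|u-s\|\}$. Suppose that some $z\in\operatorname{conv}S(u)$ has $\|z-u\|<\frac\omega4\Delta(u)$. Then every $s\in S(u)$ satisfies
$$\nu(z-s)<\tfrac{3\omega}4\|u-s\|<\omega\|z-s\|,$$
which contradicts Lemma 1. Hence there is a unit vector $e(u)$ with $\langle e(u),u-s\rangle\ge\frac\omega4\Delta(u)$ for all $s\in S(u)$.

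Take the partition of unity of Fact 2 with $\varrho=\omega/8$. Set $r=0$ on $\Sigma_k$ and $r(x)=\Delta(x)\sum_j\varphi_j(x)e(u_j)$ elsewhere. Off $\Sigma_k$, this map is locally Lipschitz with a uniform constant. Since $\|r\|\le\Delta$, it is globally Lipschitz.

Assume the left side of (2), and let $s'$ be a point of $\Sigma_k$ nearest to $x$. Then
$$\omega\big(\|x-s\|-\Delta(x)\big)\le\nu(s'-s)\le\tfrac\omega4\|x-s\|+\Delta(x),$$
so $\Delta(x)\ge\frac{3\omega}8\|x-s\|$. If $\varphi_j(x)>0$, then $\|x-u_j\|\le\frac\omega8\Delta(u_j)$. This gives $\nu(u_j-s)\le\frac{13}{32}\omega\|u_j-s\|$, so $s\in S(u_j)$. Therefore
$$\langle e(u_j),x-s\rangle\ge\tfrac\omega8\Delta(u_j)\ge\tfrac\omega9\Delta(x).$$
Summing over $j$ gives $\langle r(x),x-s\rangle\ge\frac\omega9\Delta(x)^2$, which proves (2). $\square$

Now replace $A$ by $A/\sqrt\lambda$, so that $\|A\|\le1$ and $\gamma=\tau=1$. Put $\varepsilon=\omega^3/128$ and $\mathsf D=\mathsf I-\varepsilon r$. Note that $\omega^2/16\ge8\varepsilon$. Let $v=x-x^*$ be the current error and let $u=(I-A^{\mathsf T}A)v$. Diagonalizing $A^{\mathsf T}A$ shows that
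$$\|u\|^2+\|Au\|^2\le\|u\|^2+\|Av\|^2\le\|v\|^2 .$$

For PnP-PGM, the next error is $u-\varepsilon r(x^*+u)$. If $\|Au\|\le\frac\omega4\|u\|$, then (2) bounds its squared norm by $(1-3\varepsilon^2)\|u\|^2$. Otherwise its squared norm is at most $(1+\varepsilon)^2\|v\|^2/(1+8\varepsilon)$.

For SD-RED, the next error is $u-\varepsilon r(x)$. If $\|Av\|\le\frac\omega4\|v\|$, then (2) bounds its squared norm by
$$\|v\|^2-\|Av\|^2+2\varepsilon\|Av\|\|v\|-3\varepsilon^2\|v\|^2\le(1-2\varepsilon^2)\|v\|^2 .$$
Otherwise its norm is at most $(\sqrt{1-8\varepsilon}+\varepsilon)\|v\|$.

In all four cases the squared error is at most $(1-\varepsilon^2)\|v\|^2$. $\square$

## B Proof of Theorem 2

Let $b=2+\sqrt2$, and note that
$$\frac{(b-1)^2+1}{b(b-1)}=1-\mu_*.\tag{3}$$
Let $q=\lfloor ck\rfloor$, $J=q+2$ and $d=\lfloor b(k-J)\rfloor\le n$. Run the algorithm with $m=n$ and $y=\mathbf 1_d$, answering every product as if $A=I$. Let $v_1,\dots,v_q$ be its queries and $\hat x$ its output.

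Consider the polytope of all $s\in[0,b]^d\times\{0\}^{n-d}$ for which $\mathbf 1_d-s$ is orthogonal to the $J$ vectors $\mathbf 1_d,v_1,\dots,v_q,\hat x$. It contains $\mathbf 1_d$, so it has a vertex $x^*$. At most $J$ entries of a vertex lie strictly between $0$ and $b$. The entries sum to $d$, so at most $d/b\le k-J$ of them equal $b$. Hence $x^*\in\Sigma_k$.

Put $h=\mathbf 1_d-x^*$. Then
$$\|h\|^2=\|x^*\|^2-d=(b-1)d-\sum_ix_i^*(b-x_i^*)\ge b(b-1)k-O(J).$$
The entries of $h$ have magnitude at most $b-1$ on the support of $x^*$, and at most $1$ elsewhere. So every unit $2k$-sparse $v$ has $\langle v,h\rangle^2\le k\big((b-1)^2+1\big)$. By (3), the projection $A=I-hh^{\mathsf T}/\|h\|^2$ satisfies $\|Av\|^2\ge\mu_*-O(J/k)$. Thus $A\in\mathcal A(\mu,1)$ when $c$ is small and $k$ is large.

We have $Ax^*=A\mathbf 1_d=\mathbf 1_d$ and $Av_j=A^{\mathsf T}v_j=v_j$. The run above is therefore the run of the algorithm on $(A,x^*)$. Since $\langle\hat x-x^*,h\rangle=\|h\|^2$, we get
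$$\|\hat x-x^*\|\ge\|h\|=\|A^{\mathsf T}y-x^*\|.$$
Finally, $\|x^*\|^2=\|h\|^2+d\le2\|h\|^2$ for small $c$. $\square$

## C Proof of Theorem 3

### C.1 A vector planted in a random subspace

Fix $p\in(0,1)$, $\sigma>0$ and an integer $M\ge1$. Let $d$ be even and $N=Md$. Define $s,h\in\mathbb R^N$ by
$$s_l=\xi_l\,(1/p+\sigma z_l)\ \ (l\le d),\qquad s_l=0\ \ (l>d),\qquad h=\mathbf 1_d-s,$$
where the $\xi_l\sim\mathrm{Bernoulli}(p)$ and $z_l\sim\mathcal N(0,1)$ are independent. Note that $\mathbb Eh=0$. Let $K=\{l:\xi_l=1\}$. Given $h$, let $L$ be a uniformly random subspace of dimension $N/2$ that contains $h$, and let $P=\Pi_{L^\perp}$.

**Proposition 1.** *For every $\eta_0>0$ there is $\kappa=\kappa(p,\sigma,M,\eta_0)>0$ such that the following holds for large $N$. An algorithm that makes $q$ products with $P$ outputs a vector $x$ with $\langle x,h\rangle^2>\eta_0\|x\|^2\|h\|^2$ with probability at most*

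*(a) $e^{-\kappa\sqrt N}$, if $q\le\kappa\log N$;*

*(b) $e^{-\kappa N}$, if $M=1$ and $q\le\kappa N$.*

We compare the information in the answers with the large-deviation cost of being correlated with $h$. A comparison up to constant factors gives (a). For (b), we show that the correlation of $h$ with the *new* directions in the answers uses up this information to leading order. None is left to pay for correlation with the queries.

*Proof.* **Step 1: reductions.** By fixing the seed, we may assume that the algorithm is deterministic. Rescale $h$ so that $\mathbb E\|h\|^2=N$.

It suffices to prove the bounds with $h$ replaced by $\sqrt{1-\iota^2}\,h+\iota z'$, uniformly in $\iota\in(0,\frac12]$, where $z'$ is an independent standard Gaussian vector. Indeed, by the theorems of Lusin and Tietze, we can make the query and output maps continuous while changing the run on an event of arbitrarily small probability. The event in the proposition is then open in $(h,P)$, and the portmanteau theorem lets us send $\iota\to0$.

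We make this replacement. Given $K$, the vector $h$ is now Gaussian with a density $f_K$. Its covariance is diagonal, with entries at least some $\sigma_0^2>0$ on $K$. Let $\Lambda(\theta)=\log\mathbb Ee^{\langle\theta,h\rangle}$ and $\psi(t)=\min(|t|^3,t^2)$. The log-moment generating function of each coordinate is smooth, and its derivative vanishes at $0$ and grows at most linearly. When $M=1$, every coordinate has variance one. Hence, for some $C_0\ge1$,
$$\|\nabla\Lambda(\theta)\|\le C_0\|\theta\|,\qquad\text{and if }M=1,\quad\Lambda(\theta)\le\tfrac12\|\theta\|^2+C_0\sum_l\psi(\theta_l).\tag{4}$$
No constant here or below depends on $\iota$.

Let $x_1,x_2,\dots$ be the queries, and let $W_j=\operatorname{span}\{x_i,Px_i:i\le j\}$. The algorithm knows $P$ on this invariant subspace. We may therefore assume that $x_j$ is a unit vector orthogonal to $W_{j-1}$. At the cost of one more query, the output lies in $W_q$. It remains to show that $\|\Pi_{W_q}h\|^2\le\eta_0\|h\|^2$, except with the stated probability.

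We also use a reference model in which $h$ is standard Gaussian and $L$ is drawn from $h$ as before. In that model $L$ is uniformly distributed, so almost surely $\dim W_j=2j$, $\dim(L\cap W_j)=j$ and $h\notin W_j$. By absolute continuity, the same holds in our model.

**Step 2: one answer.** Condition on $h$, $K$ and the first $j-1$ answers. By induction on $j$, the law of $L$ is invariant under the orthogonal maps that fix $W_{j-1}+\mathbb Rh$ pointwise. On the orthogonal complement of this space, which has dimension $N-2j+1$, the matrix $P$ is thus a uniformly random projection of rank $N/2-j+1$.

Let $e_j$ be the unit vector along $h-\Pi_{W_{j-1}}h$, so that $Pe_j=0$. Put $\rho_j=\langle x_j,e_j\rangle$ and $x_j'=x_j-\rho_je_j$. Then
$$Px_j=\beta_jx_j'+\sqrt{\beta_j(1-\beta_j)}\,\|x_j'\|\,\tilde g_j.\tag{5}$$
Here $\beta_j$ has the law $\mathrm{Beta}\big(\frac{N/2-j+1}2,\frac{N/2-j}2\big)$, and $\tilde g_j$ is a uniform unit vector orthogonal to $W_{j-1}$, $x_j$ and $h$.

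The vector $\tilde g_j$ depends on $h$, so we also need a version that the algorithm can compute. Let $b_j=\|Px_j\|^2=\beta_j(1-\rho_j^2)$, and define the unit vector $g_j$ by
$$Px_j=b_jx_j+\sqrt{b_j(1-b_j)}\,g_j.$$
Then $x_1,g_1,\dots,x_j,g_j$ is an orthonormal basis of $W_j$. From $\langle Px_j,h\rangle=0$ we get
$$\langle x_j,h\rangle^2+\langle g_j,h\rangle^2=\frac{\langle g_j,h\rangle^2}{b_j}=\frac{\langle x_j,h\rangle^2}{1-b_j}.\tag{6}$$
By (5), the angle between $g_j$ and $\tilde g_j$ has tangent $|\rho_j|\sqrt{\beta_j/(1-\beta_j)}$. Hence
$$\|g_j-\tilde g_j\|^2\le\rho_j^2/(1-\beta_j).\tag{7}$$

**Step 3: a likely event.** Put $\zeta=1/(3200C_0^2)$ and $c_0=p/(16M)$. The vectors $a_j=Px_j/\|Px_j\|$ are orthonormal. For a small constant $\vartheta\in(0,1)$ and all sufficiently small $q/N$, the following hold together with probability $1-e^{-\Omega(N)}$.

- **(G1)** $\big|\|h\|^2-N\big|\le\zeta N$.
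- **(G2)** $|\beta_j-\frac12|\le\zeta$ for all $j\le q$. In particular, $1-b_j\ge1-\beta_j\ge\frac14$.
- **(G3)** Every submatrix formed by $\lceil\vartheta N\rceil$ rows of $[\tilde g_1,\dots,\tilde g_q]$ has operator norm at most $\zeta/2$.
- **(G4)** For all $j\le q$, the restrictions of $a_1,\dots,a_j$ to $K$ have Gram determinant at least $c_0^j$.

Properties (G1) and (G2) are standard concentration bounds.

For (G3), fix unit vectors $v\in\mathbb R^N$ and $w\in\mathbb R^q$. Given the past, $\tilde g_j$ is uniform on the sphere of a subspace of dimension at least $N/2$, so the conditional expectation of $e^{t\langle\tilde g_j,v\rangle}$ is at most $e^{t^2/N}$. Hence $\sum_jw_j\langle\tilde g_j,v\rangle>\zeta/4$ with probability at most $e^{-\zeta^2N/64}$. A union bound over row sets and $\frac14$-nets has at most $\binom N{\lceil\vartheta N\rceil}9^{\lceil\vartheta N\rceil+q}$ terms, which proves (G3).

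For (G4), let $Z_j$ be the space of vectors supported on $K$ and orthogonal to $W_{j-1}$, $x_j$ and $h$. Except with probability $e^{-\Omega(N)}$, we have $\dim Z_j\ge|K|-2j\ge pN/(2M)$ and $\|\Pi_{Z_j}\tilde g_j\|^2\ge p/(4M)$ for all $j$. By (5),
$$\|\Pi_{Z_j}a_j\|^2=(1-\beta_j)\|\Pi_{Z_j}\tilde g_j\|^2\ge c_0 .$$
The space $Z_j$ is orthogonal to the restrictions of $a_1,\dots,a_{j-1}$. So each Gram–Schmidt step contributes a factor of at least $c_0$ to the determinant.

**Step 4: the information in $i$ answers.** Define
$$\Phi_i=-\frac N4\log\Big(1-\frac{\|\Pi_{W_i}h\|^2}{\|h\|^2}\Big).$$
Let $\Theta$ be a set of at most $J$ vectors that is determined by the first $i$ answers. We claim that, for a constant $C_1$ and every $T\ge0$,
$$\Pr\Big[\text{(G1), (G4), and }\max_{\theta\in\Theta}\big(\langle\theta,h\rangle-\Lambda(\theta)\big)\ge\Phi_i+T\Big]\le J\,C_1^i\,e^{-T}.\tag{8}$$

Let $E$ be this event, with (G4) required only at index $i$. It depends only on $h$, $K$ and the first $i$ answers. Write $\mathbb E_0$ for expectation in the reference model and $\phi$ for the standard Gaussian density. Then
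$$\Pr[E]=\sum_K\Pr[K]\ \mathbb E_0\big[\mathbf 1_E\,f_K(h)/\phi(h)\big].$$

In the reference model, $\|h\|$ is independent of $(L,h/\|h\|)$, and $h/\|h\|$ is uniform on the sphere of $L$. Given the answers, $L$ is the sum of the known space $U=L\cap W_i$ and a uniformly random subspace of $W_i^\perp$. So $h$ lies in
$$H=U\oplus W_i^\perp=\{a_1,\dots,a_i\}^\perp,$$
and its conditional law is invariant under rotations of $W_i^\perp$.

The projection $w$ of a uniform unit vector in $\mathbb R^D$ onto $i$ coordinates has density
$$\frac{\Gamma(D/2)}{\pi^{i/2}\,\Gamma((D-i)/2)}\,(1-\|w\|^2)^{(D-i-2)/2},$$
and the prefactor increases with $D$. Compare $D=N/2$ with $D=N-i$. It follows that, given the answers, $h/\|h\|$ has density at most $e^{\Phi_i}$ with respect to the uniform law on the sphere of $H$.

The density of $\|h\|$ at $R$ is $|\mathbb S^{N-1}|R^{N-1}$ times the value of $\phi$ at radius $R$. Polar coordinates in $H$ now give
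$$\Pr[E]\le\mathbb E_0\sum_K\Pr[K]\int_H\mathbf 1_E\,e^{\Phi_i}f_K(h)\,\frac{\|h\|^i\,|\mathbb S^{N-1}|}{|\mathbb S^{N-i-1}|}\,dh .$$
On $E$ the fraction is at most $C_2^i$, because $\|h\|^2\le2N$ and $|\mathbb S^D|/|\mathbb S^{D-1}|=O(D^{-1/2})$. On $E$ we also have
$$e^{\Phi_i}\le e^{-T}\sum_{\theta\in\Theta}e^{\langle\theta,h\rangle-\Lambda(\theta)}.$$

For fixed $\theta$, the function $f_K(h)e^{\langle\theta,h\rangle}$ is $\mathbb E[e^{\langle\theta,h\rangle}\mid K]$ times a Gaussian density with the same covariance as $f_K$. The integral of that density over $H$ is the density of $(\langle a_l,h\rangle)_{l\le i}$ at zero. When (G4) holds at index $i$, it is at most $(2\pi\sigma_0^2c_0)^{-i/2}$. Finally, $\sum_K\Pr[K]\,\mathbb E[e^{\langle\theta,h\rangle}\mid K]=e^{\Lambda(\theta)}$. This proves (8).

**Step 5: proof of (a).** Let $T_i=\sqrt N(33C_0)^i$. For small $\kappa$, we have $T_q\le N^{3/4}$. Assume (G1)–(G4), and suppose that $\|\Pi_{W_i}h\|^2\le T_i$. Then $\Phi_i\le T_i$.

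If $\langle x_{i+1},h\rangle^2\ge8C_0T_i$, then by (4) one of the two vectors $\theta=\pm\sqrt{2T_i/C_0}\,x_{i+1}$ satisfies
$$\langle\theta,h\rangle-\Lambda(\theta)\ge2T_i\ge\Phi_i+\sqrt N .$$
By (8), this has probability at most $2C_1^ie^{-\sqrt N}$. Otherwise, (6) gives $\|\Pi_{W_{i+1}}h\|^2\le T_{i+1}$. A union bound over $i<q$ proves (a).

**Step 6: proof of (b).** Let $\eta=\min(\eta_0/8,\ \vartheta\zeta^2/32)$, and assume (G1)–(G4). If $\sum_{i\le q}\langle x_i,h\rangle^2<\eta N$, then (6) gives $\|\Pi_{W_q}h\|^2\le4\eta N\le\eta_0\|h\|^2$, as required.

Otherwise, let $j$ be the first index with $\sum_{i\le j}\langle x_i,h\rangle^2\ge\eta N$. By (6),
$$\|\Pi_{W_{j-1}}h\|^2\le4\eta N\le\zeta N.$$
Hence $\sum_{i<j}\rho_i^2\le2\eta$, and $b_i\ge\frac12-2\zeta$ for $i<j$.

Let $u$ be the projection of $h$ onto $\operatorname{span}\{g_1,\dots,g_{j-1}\}$. Then $\|u\|^2\le4\eta N$, and (6) gives $\|u\|^2\ge(\frac12-2\zeta)\|\Pi_{W_{j-1}}h\|^2$. Using $-\log(1-t)\le t/(1-t)$, we obtain
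$$\Phi_{j-1}\le\frac{\|\Pi_{W_{j-1}}h\|^2}{4(1-2\zeta)}\le\big(\tfrac12+4\zeta\big)\|u\|^2.\tag{9}$$

Next we show that $u$ is spread over many coordinates. By (7), $\sum_{i<j}\|g_i-\tilde g_i\|^2\le8\eta\le\zeta^2/4$. Together with (G3), this shows that the $\lceil\vartheta N\rceil$ largest entries of $u$ have total norm at most $\zeta\|u\|$. Every other entry has magnitude at most $\|u\|/\sqrt{\vartheta N}\le\zeta$. Therefore
$$\sum_l\psi(u_l)\le2\zeta\|u\|^2.\tag{10}$$

Let $w$ be the vector of norm $\sqrt{\eta N}/(10C_0)$ along the projection of $h$ onto $\operatorname{span}\{x_1,\dots,x_j\}$. Then $w\perp u$ and $\langle w,h\rangle\ge\eta N/(10C_0)$. Put $\theta=u+w$. Since $\psi(u_l+w_l)\le8\psi(u_l)+4w_l^2$, the bounds (4) and (10) give
$$\Lambda(\theta)\le\big(\tfrac12+16C_0\zeta\big)\|u\|^2+5C_0\|w\|^2 .$$
Combine this with (9) and $\langle u,h\rangle=\|u\|^2$. The leading terms in $\|u\|^2$ cancel, and we are left with
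$$\langle\theta,h\rangle-\Lambda(\theta)-\Phi_{j-1}\ge\frac{\eta N}{20C_0}-20C_0\zeta\|u\|^2\ge\frac{\eta N}{40C_0}.\tag{11}$$

The vector $\theta$ lies in the ball of radius $\sqrt N$ in $W_{j-1}+\mathbb Rx_j$. This space has dimension $2j-1$ and is determined by the first $j-1$ answers. On that ball, the left side of (11) is $3C_0\sqrt N$-Lipschitz in $\theta$. Fix a net of the ball, in the basis $x_1,g_1,\dots,x_j$, with mesh $\eta\sqrt N/(240C_0^2)$ and at most $C_3^j$ points. At one of its points, the left side of (11) is at least $\eta N/(80C_0)$.

By (8), the probability that (G1)–(G4) hold and such an index $j$ exists is at most
$$\sum_{j\le q}C_3^j\,C_1^{j-1}\,e^{-\eta N/(80C_0)}.$$
None of these constants depends on $\kappa$. Taking $\kappa$ small proves (b). $\square$

### C.2 The hard distributions

We build $A$ on $\mathbb R^N$ with $N=\Theta(k)$, and extend it by an identity block on the other $n-N$ coordinates. This preserves Assumption 1. In each construction, $y$ and $q$ products with $A$ or $A^{\mathsf T}$ can be computed from $q+1$ products with $P$. We will check that, with probability $1-e^{-\Omega(k)}$,
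$$A\in\mathcal A(\mu,C),\qquad x^*\in\Sigma_k\setminus\{0\},\qquad|\langle x^*,h\rangle|\ge0.8\,\|x^*\|\|h\|.\tag{12}$$
The hard distribution is the law of $(A,x^*)$ conditioned on (12). Under (12), a successful output satisfies $|\langle\hat x,h\rangle|\ge0.3\|x^*\|\|h\|\ge0.2\|\hat x\|\|h\|$. Theorem 3 then follows from Proposition 1 with $\eta_0=1/30$. When $\mu<\mu_\flat$, the second construction gives both parts.

**Construction for (a).** Let $b=2+\sqrt2$ and $p=1/b$. Take $\sigma$ and $\epsilon$ small, and then $M$ large. Let $d$ be the largest even integer not exceeding $k/(p+\sigma)$. Set
$$x^*=s,\qquad A=\sqrt{2/(1+2\epsilon)}\;P .$$
Since $Ph=0$, we have $y=A\mathbf 1_d$, which costs one product.

With probability $1-e^{-\Omega(k)}$, we have $(p-\sigma)d\le|K|\le k$ and $\|s-b\mathbf 1_K\|\le2\sigma\sqrt d$. Up to factors $1+O(\sigma)$, it follows that $\|s\|^2=b^2k$ and that both $\|h\|^2$ and $-\langle s,h\rangle$ equal $b(b-1)k$. The correlation in (12) is thus $\sqrt{1-p}+O(\sigma)>0.8$.

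As in Section B, identity (3) shows that every unit $2k$-sparse $v$ has $\|\Pi_{h^\perp}v\|^2\ge\mu_*-O(\sigma)$. For large $M$, Fact 3 applies in $h^\perp$ to the projections of the $\binom N{2k}$ coordinate subspaces. It shows that $2\|Pv\|^2$ equals $\|\Pi_{h^\perp}v\|^2$ up to a factor $1\pm2\epsilon$, for all such $v$. Hence $A\in\mathcal A(\mu,2)$.

**Construction for (b).** Let $M=\sigma=1$. Take $\epsilon$ small, and then $p$ small. Let $d=N$ be the largest even integer not exceeding $(1-p)k/p$. Let $P'$ be the projection onto $(L+\mathbb R\mathbf 1_d)^\perp$, so that
$$P'=P-\frac{(P\mathbf 1_d)(P\mathbf 1_d)^{\mathsf T}}{\|P\mathbf 1_d\|^2}.$$
Set
$$x^*=\frac{s}{\langle\mathbf 1_d,s\rangle},\qquad A=\frac1{\sqrt{1+\epsilon}}\begin{bmatrix}P'\\ \mathbf 1_d^{\mathsf T}/(2\sqrt k)\end{bmatrix}.$$
Since $P's=0$, the vector $y$ is a known constant. Also $\|A\|^2\le1+1/(4p)$.

With probability $1-e^{-\Omega(k)}$, we have $(1-2p)k\le|K|\le k$, and $s/\|s\|$ is within $O(p)$ of $\mathbf 1_K/\sqrt k$. The correlation in (12) is then $1-O(\sqrt p)$.

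For a unit $2k$-sparse $v$, put $X=\langle v,\mathbf 1_K\rangle/\sqrt k$ and $Y=\langle v,\mathbf 1_d-\mathbf 1_K\rangle/\sqrt k$. Every unit $2k$-sparse vector has inner product $O(\sqrt p)$ with $\mathbf 1_d/\sqrt d$. So the projection of $v$ onto $Z=\{\mathbf 1_d,s\}^\perp$ has squared norm $1-X^2+O(\sqrt p)$. Given $s$, the matrix $P'$ is a uniformly random projection of rank $\frac12\dim Z$ in $Z$. Fact 3 therefore gives, for all such $v$,
$$\|Av\|^2=\tfrac12(1-X^2)+\tfrac14(X+Y)^2+O(\epsilon+\sqrt p).$$
It also gives $\|Av\|^2\le1$, because $(X+Y)^2\le2$.

Suppose that $v$ has $(1-t)k$ nonzero entries in $K$, where $t\in[0,1]$. It then has at most $(1+t)k$ nonzero entries elsewhere. By Cauchy–Schwarz, $X=\sqrt{1-t}\,X'$ and $Y=\sqrt{1+t}\,Y'$ with $X'^2+Y'^2\le1$. As a quadratic form in $(X',Y')$, the expression $-X^2+2XY+Y^2$ has least eigenvalue $t-\sqrt{2-t^2}\ge-\sqrt2$. Hence
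$$\|Av\|^2\ge\tfrac12-\tfrac{\sqrt2}4-O(\epsilon+\sqrt p)=\mu_\flat-O(\epsilon+\sqrt p)\ge\mu .$$
This verifies (12) and completes the proof. $\square$

## D Background Material

**Fact 1** ([5, Theorem 1.1]). *If $\delta_{2k}(A)<1/\sqrt2$, then every $s\in\Sigma_k$ is the unique minimizer of $\|x\|_1$ subject to $Ax=As$.*

**Fact 2** (Whitney partition of unity; [20, Chapter VI], after subdividing the cubes). *Let $S\subset\mathbb R^n$ be closed and nonempty, let $\Delta=\operatorname{dist}(\cdot,S)$, and let $0<\varrho<1$. There are points $u_j\notin S$ and a locally finite smooth partition of unity $(\varphi_j)$ on $\mathbb R^n\setminus S$ with two properties. Each $\varphi_j$ is supported in the ball of radius $\varrho\Delta(u_j)$ about $u_j$, and $\sum_j\|\nabla\varphi_j(x)\|\le C(n,\varrho)/\Delta(x)$.*

**Fact 3** (Johnson–Lindenstrauss concentration with a net argument; see [19]). *For each $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $P$ be a uniformly random projection of rank $r\ge D/3$ in $\mathbb R^D$. Fix $J$ subspaces of dimension at most $2k$, where $k+\log J\le c_\epsilon D$. With probability at least $1-2e^{-c_\epsilon D}$, every $v$ in their union satisfies $\big|\frac Dr\|Pv\|^2-\|v\|^2\big|\le\epsilon\|v\|^2$.*
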